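# A Short Proof and a Correction of the Convergence Rate for Semiparametric Estimation of Large Dynamic Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the uniform operator-norm rate of Chen, Li and Linton (2017) for a large sparse dynamic covariance matrix and its inverse. The data are sub-Gaussian and geometrically mixing, and the number of conditioning variables is fixed. Their theorem needs a correction, because its proof uses a variance bound for kernel sums that its assumptions do not imply, and we construct a counterexample to the printed statement. Given that bound, we prove exactly the printed rate for the whole original range of dimensions and bandwidths. Under the original distributional assumptions alone, the same proof works with logarithmic factors in the threshold and the rate, and the counterexample attains this slower rate. One elementary martingale estimate, applied twice, replaces truncation and the exponential inequality for mixing sequences.

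*Keywords*: dynamic covariance matrix, MAMAR, strong mixing, thresholding, uniform consistency.

## 1 Introduction

Portfolio choice with many assets requires an estimate of how the covariance of returns depends on forecasting variables. Let $X_t\in\mathbb R^d$ be the returns and $U_t\in\mathbb R^p$ the forecasting variables, observed for $t=1,\dots,n$. The object of interest is
$$\Sigma_0(u)=\mathsf{Var}(X_{t+1}\mid U_t=u).$$
A large static covariance matrix that is sparse can be estimated by thresholding (Bickel and Levina, 2008; Rothman, Levina and Zhu, 2009; Cai and Liu, 2011). Chen, Xu and Wu (2013) and Chen and Leng (2016) add kernel smoothing in a single variable.

Chen, Li and Linton (2017), henceforth CLL, handle several variables through the model averaging marginal regression (MAMAR) of Li, Linton and Lu (2015). Their Theorem 1 gives a uniform rate for estimating the MAMAR proxy $\Sigma_A^\star(u)$ of $\Sigma_0(u)$, with $d$ possibly exponential in a power of $n$. All our statements about CLL concern the version of September 21, 2017. We make no claim about the assumptions of the later journal version (Chen, Li and Linton, 2019).

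The difficulty in the theorem is the concentration of unbounded, dependent kernel sums. CLL truncate the summands and invoke Theorem 1.3 of Bosq (1998), which rests on a coupling theorem. Another route is to combine truncation with the Bernstein inequality of Merlevède, Peligrad and Rio (2009), which is proved by a recursion over Cantor-like sets. We need neither result, and we do not truncate the sums. The only fact about mixing used in our proof is the classical covariance inequality. We also treat means, second moments, intercepts and slopes in one calculation, which is deterministic after a single union bound.

The theorem cannot be proved verbatim, because it is false as printed (Theorem 2 below). The original proof takes for granted that a sum of $m$ kernel terms with bandwidth $h$ has variance $O(mh)$. We keep this variance explicit. Theorem 1 then gives CLL's conclusions unchanged when their variance bound holds, and gives them with logarithmic factors in all other cases.

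Several ingredients are classical. Alternating blocks go back to Bernstein, and splitting a mixing sequence into arithmetic progressions appears in Modha and Masry (1996). The exponential martingale is the standard device behind inequalities such as Freedman's (1975). Our variance calculation follows the usual pattern (cf. Hansen, 2008), and logarithmic factors in variance bounds under geometric mixing are familiar (cf. Rio, 2017; Dedecker *et al*, 2026). The thresholding step condenses the argument of the three papers on static matrices cited above. Our contributions are the two-scale use of the martingale estimate, the resulting proof, and the counterexample.

Section 2 defines the estimator, Section 3 states the results, Section 4 constructs the counterexample, and Section 5 concludes. Appendices A and B contain the whole proof of the convergence rates, and Appendix C verifies the counterexample.

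We write $L=\log(d\vee n)$ and $\mathsf E_nW=(n-1)^{-1}\sum_{t=1}^{n-1}W_t$. The Euclidean, operator and $L^4$ norms are $\|\cdot\|$, $\|\cdot\|_O$ and $\|\cdot\|_4$. Positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They do not depend on $n$, $d$, coordinate indices or evaluation points. The sample size is always taken sufficiently large.

## 2 Estimation methodology

### 2.1 The MAMAR approximation

Call $Y_t=X_{t+1,i}$ a *response of order* $1$, and $Y_t=X_{t+1,i}X_{t+1,j}$ a *response of order* $2$. For a response $Y$, set
$$\mu_k(x)=\mathsf E(Y_t\mid U_{tk}=x),\qquad z(u)=(1,\mu_1(u_1),\dots,\mu_p(u_p))^\intercal,\qquad Z_t=z(U_t).$$
The optimal MAMAR approximation of $\mathsf E(Y_t\mid U_t=u)$ is
$$z(u)^\intercal\theta,\qquad \theta=(\mathsf EZZ^\intercal)^{-1}\mathsf EZY. \tag{2.1}$$
Denote it by $m_i^\star(u)$ or $c_{ij}^\star(u)$, according to the order of $Y$. The matrix $\Sigma_A^\star(u)$ has entries $\sigma_{ij}^\star(u)=c_{ij}^\star(u)-m_i^\star(u)m_j^\star(u)$.

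### 2.2 The shrinkage estimator

Take a kernel $K$ and bandwidths $h_1,h_2$. For a response of order $r$, the first stage estimates $\mu_k$ by
$$\widehat\mu_k(x)=\frac{\mathsf E_nK_xY}{\mathsf E_nK_x},\qquad K_{x,t}=K\Big(\frac{U_{tk}-x}{h_r}\Big).$$
Define $\widehat z(u)$ and $\widehat Z_t$ with $\widehat\mu_k$ in place of $\mu_k$. The second stage estimates (2.1) by least squares:
$$\widehat z(u)^\intercal\widehat\theta,\qquad \widehat\theta=(\mathsf E_n\widehat Z\widehat Z^\intercal)^{-1}\mathsf E_n\widehat ZY. \tag{2.2}$$
This gives $\widehat m_i$, $\widehat c_{ij}$ and $\widehat\sigma_{ij}=\widehat c_{ij}-\widehat m_i\widehat m_j$, as in (2.11)–(2.13) of CLL. The final estimator $\widetilde\Sigma(u)$ has entries $\widetilde\sigma_{ij}(u)=s_{\rho(u)}(\widehat\sigma_{ij}(u))$, where the shrinkage function satisfies
$$s_\rho(y)=0\ \text{ if }|y|\le\rho,\qquad |s_\rho(y)-y|\le\rho\ \text{ for all }y. \tag{2.3}$$

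Let $\mathcal U_k=[a_k,b_k]$ be the support of $U_{tk}$, and put
$$h_\star=h_1\vee h_2,\qquad \mathcal U_{k,h_\star}=[a_k+h_\star,b_k-h_\star],\qquad \mathcal U=\prod_k\mathcal U_k,\qquad \mathcal U_{h_\star}=\prod_k\mathcal U_{k,h_\star}.$$
CLL adopt the convention that every observation lies in $\mathcal U_{h_\star}$. We do not need this convention. If $K\ge0$, we use the estimator exactly as defined above. If $K$ takes negative values, the denominator may vanish near an endpoint. In that case, for $x\notin\mathcal U_{k,h_\star}$, we let $\widehat\mu_k(x)$ be the value at the nearest point of $\mathcal U_{k,h_\star}$. Under CLL's convention this changes nothing.

## 3 Large sample theory

### 3.1 Technical assumptions

Assumptions 1–3 restate those of CLL, omitting parts that we do not need.

**Assumption 1.** (i) The process $(X_t,U_t)$ is stationary, with strong mixing coefficients $\alpha_k\le c_\alpha\gamma^k$ for some $0<\gamma<1$.

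(ii) For some $s_0>0$, $\max_i\mathsf E\exp(s_0X_{ti}^2)\le C$.

(iii) On $\mathcal U_k$, the density $f_k$ of $U_{tk}$ is twice continuously differentiable and bounded away from zero.

**Assumption 2.** Uniformly over the responses:

(i) each $\mu_k$ and its first two derivatives are continuous and bounded;

(ii) the covariance matrix of $(\mu_1(U_{t1}),\dots,\mu_p(U_{tp}))$ has smallest eigenvalue at least $c$.

**Assumption 3.** (i) The kernel is symmetric and Lipschitz, integrates to one, and vanishes outside $[-1,1]$.

(ii) For some $0<\iota<1/2$ and for $r=1,2$, we have $h_r\to0$ and $n^{1-r\iota}h_r/L^2\to\infty$.

(iii) For some $0<s<s_0$, we have $dn\exp(-sn^\iota)\to0$.

Apart from $h_r\to0$, we use Assumptions 3(ii) and (iii) only through
$$L\le sn^\iota,\qquad nh_r\ge n^\iota L^2. \tag{3.1}$$

Call numbers $\kappa_1,\kappa_2\in[1,\log^2n]$ *admissible* if
$$\mathsf{Var}\Big(\sum_{t=1}^mK\Big(\frac{U_{tk}-x}{h_r}\Big)Y_t\Big)\le Cmh_r\kappa_r \tag{3.2}$$
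for $r=1,2$, $m\le n$, $k\le p$ and $x\in\mathcal U_k$, whenever $Y$ is a response of order $r$ or the constant $1$. Admissible numbers always exist.

**Proposition 1.** *Suppose that Assumptions 1–3 hold.*

*(i) The choice $\kappa_r=\log^r(1/h_r)$ is admissible.*

*(ii) The choice $\kappa_1=\kappa_2=1$ is admissible if, in addition, $\mathsf E(X_{t+1,i}^4\mid U_{tk})\le C$ and the pairs $(U_{1k},U_{tk})$, $t\ge2$, have uniformly bounded densities.*

Conditions like those in (ii) are customary in kernel estimation with dependent data (cf. Hansen, 2008). Define
$$\delta_{n,d}=\sum_{r=1}^2\Big(\sqrt{\frac{\kappa_rL}{nh_r}}+h_r^2\Big),\qquad \tau_{n,d}=\sum_{r=1}^2\Big(\sqrt{\frac{L}{nh_r}}+h_r^2\Big).$$
The second quantity is CLL's rate, and it equals the first when $\kappa_1=\kappa_2=1$.

**Assumption 4.** For some admissible $\kappa_1,\kappa_2$, the threshold is $\rho(u)=M_0(u)\delta_{n,d}$, where $\inf_uM_0(u)$ is a sufficiently large constant and $\sup_uM_0(u)\le C$.

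### 3.2 Asymptotic properties

From CLL's sparsity class we need only the requirement that, for some $0\le q<1$,
$$\sup_{u\in\mathcal U}\max_i\sum_{j=1}^d|\sigma_{ij}^\star(u)|^q\le c_d, \tag{3.3}$$
where $0^0=0$.

**Theorem 1.** *Let $p$ be fixed, and suppose that Assumptions 1–4 and (3.3) hold.*

*(i) We have*
$$\sup_{u\in\mathcal U_{h_\star}}\big\|\widetilde\Sigma(u)-\Sigma_A^\star(u)\big\|_O=O_P\big(c_d\,\delta_{n,d}^{1-q}\big).$$

*(ii) If also $c_d\delta_{n,d}^{1-q}\to0$ and $\inf_{u\in\mathcal U}\lambda_{\min}(\Sigma_A^\star(u))\ge c_\Sigma>0$, then*
$$\sup_{u\in\mathcal U_{h_\star}}\big\|\widetilde\Sigma(u)^{-1}-\Sigma_A^\star(u)^{-1}\big\|_O=O_P\big(c_d\,\delta_{n,d}^{1-q}\big).$$

With $\kappa_1=\kappa_2=1$, the threshold and both conclusions are exactly those of CLL's Theorem 1. Their proof uses a variance bound of this order, without stating it, when it applies Bosq's inequality just before their (B.9). If nothing is added to Assumptions 1–3, Proposition 1(i) gives the theorem with
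$$\delta_{n,d}=\sqrt{\frac{L\log(1/h_1)}{nh_1}}+\log(1/h_2)\sqrt{\frac L{nh_2}}+h_1^2+h_2^2. \tag{3.4}$$
The next result shows that (3.4) cannot in general be replaced by $\tau_{n,d}$.

**Theorem 2.** *Let $p=1$, $d=n$ and $h_1=h_2=n^{-1/5}$, and let $K$ be the Epanechnikov kernel. There is a process satisfying Assumptions 1–3, with $\Sigma_A^\star(u)=\Sigma_0(u)=\mathbf I_d$, such that for some $c>0$,*
$$\mathsf P\Big(\sup_{u\in\mathcal U_{h_\star}}\max_i|\widehat\sigma_{ii}(u)-1|\ge c\,\tau_{n,d}\log n\Big)\to1.$$

Here (3.3) holds with $q=0$ and $c_d=1$, so the printed theorem asserts an error of $O_P(\tau_{n,d})$. However, shrinkage with CLL's threshold moves each entry by only $O(\tau_{n,d})$, and the operator norm dominates each entry. The error is therefore at least of order $\tau_{n,d}\log n$.

In this example (3.4) is also of order $\tau_{n,d}\log n$. Hard thresholding at that level leaves the diagonal unchanged with probability tending to one, so the rate (3.4) is attained.

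## 4 A counterexample

We let $U_t$ stay constant for about $\log(1/|U_t|)$ periods, and give the noise a conditional fourth moment of the same order.

Toss independent fair coins at all integer times, and start a new *run* at each head. The length $T$ of the run covering a given time satisfies
$$\mathsf P(T=j)=j2^{-j-1},\qquad \pi_j:=\mathsf P(T\ge j)=(j+1)2^{-j}.$$
Given the runs, draw the following variables independently for each run $R$, whose length we denote by $T_R$:

- $U_R$, uniform on $\{u:\pi_{T_R+1}<|u|<\pi_{T_R}\}$;
- $\varepsilon_{R1},\varepsilon_{R2},\dots$, each taking the values $\sqrt{T_R}$ and $-\sqrt{T_R}$ with probability $1/(2T_R)$ apiece, and the value $0$ otherwise.

For $t\in R$, set
$$U_t=U_R,\qquad X_{t+1,i}=U_R+\varepsilon_{Ri}. \tag{4.1}$$
Appendix C proves Theorem 2 for this process.

## 5 Conclusion

For fixed $p$, the rates of the MAMAR covariance estimator follow from the covariance inequality and an elementary martingale estimate. CLL's rate holds when kernel sums have variance of the usual order. Without that property the rate (3.4) holds, and it is attained in an example with equal bandwidths. We do not claim that (3.4) is sharp for every pair of bandwidths.

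## Appendix A: Proof of the main limit theorem

Put $\xi_t=(X_{t+1},U_t)$. Davydov's covariance inequality (Hall and Heyde, 1980, Corollary A.2) states that $|\mathsf{Cov}(V,V')|\le8\alpha^{1/2}\|V\|_4\|V'\|_4$, where $\alpha$ is the strong mixing coefficient between $\sigma(V)$ and $\sigma(V')$. Hence, with $\beta=\frac12\log(1/\gamma)$,
$$|\mathsf{Cov}(V,V')|\le Ce^{-\beta g}\|V\|_4\|V'\|_4 \tag{A.1}$$
whenever $V$ is a function of $(\xi_t)_{t\le j}$ and $V'$ is a function of $(\xi_t)_{t\ge j+g}$.

The following two lemmas are proved in Appendix B.

**Lemma 1.** *Suppose that Assumption 1(i) holds. Let $V_1,\dots,V_m$ be functions of $(\xi_t)$ on successive time intervals at distance at least $g$ from one another, with $\mathsf Ee^{4V_j}\le2$. Then, outside an event of probability at most $Cme^{-\beta g}$,*
$$\sum_jV_j\le g+1+\sum_j(\mathsf Ee^{V_j}-1).$$

**Lemma 2.** *Suppose that Assumption 1(i) holds and $L\le sn^\iota$. Let $W_t=w(\xi_t)$ satisfy $\mathsf Ee^{c|W_t|}\le C$, where $w$ may depend on $n$. Suppose that $v\ge n^{\iota-1}L^2$ and $\mathsf{Var}(W_1+\dots+W_m)\le mv$ for all $m\le n$. Then there are $C'$ and $n_0$, depending only on the constants in these hypotheses, such that for $n\ge n_0$,*
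$$\mathsf P\big(|\mathsf E_nW-\mathsf EW|>C'\sqrt{vL/n}\big)\le e^{-5L}.$$

From now on write $\delta=\delta_{n,d}$. By (3.1) and $\kappa_r\le\log^2n$, we have $\delta\to0$.

**Proposition 2.** *Let $p$ be fixed, let Assumptions 1–3 hold, and let $\kappa_1,\kappa_2$ be admissible. There is a constant $M_1$ such that, with probability $1-O(e^{-L})$,*
$$\max_{i,j}\sup_{u\in\mathcal U_{h_\star}}|\widehat\sigma_{ij}(u)-\sigma_{ij}^\star(u)|\le M_1\delta.$$

**Proof of Proposition 2.** Let $Y$ be a response of order $r$, and put $h=h_r$ and $J_t=I(U_t\notin\mathcal U_{h_\star})$. Since $|x|\le1+x^2$ and $|xy|\le(x^2+y^2)/2$, Assumptions 1(ii) and 2(i) give
$$\mathsf Ee^{s_0|Y|}\le C,\qquad \mathsf E(|Y_t|\mid U_{tk})\le C. \tag{A.2}$$

*Step 1: one event.* Apply Lemma 2 to two families of variables:

(a) $K_x$ and $K_xY$, for $x$ in a grid of mesh $n^{-2}$ in each $\mathcal U_k$, with $v=Ch\kappa_r$ by (3.2);

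(b) $|Y|$, $(1+|Y|)J$, and the entries of $ZZ^\intercal$ and $ZY$, with $v=C$ by summing (A.1) over the lags.

The other hypotheses of the lemma follow from (3.1) and (A.2). Over all responses there are $O(d^2n^2)=O(e^{4L})$ variables. So, with probability $1-O(e^{-L})$, they all satisfy
$$|\mathsf E_nW-\mathsf EW|\le Ch\delta\ \text{ in (a)},\qquad |\mathsf E_nW-\mathsf EW|\le C\delta\ \text{ in (b)}. \tag{A.3}$$
We work on this event, on which $\mathsf E_n|Y|\le C$. Moving $x$ by at most $n^{-2}$ changes $K_x$ by at most $C/(n^2h)\le C/n\le Ch\delta$. Hence the bound for (a) extends to every $x\in\mathcal U_k$.

*Step 2: the marginal regressions.* By (A.3),
$$\widehat\mu_k(x)-\mu_k(x)=\frac{\int K(y)\,[\mu_k(x+hy)-\mu_k(x)]\,f_k(x+hy)\,dy+O(\delta)}{\int K(y)f_k(x+hy)\,dy+O(\delta)},$$
where the integrals run over $x+hy\in\mathcal U_k$.

For $x\in\mathcal U_{k,h_\star}$, the denominator is at least $c$. The integral in the numerator is $O(h^2)$, by Taylor's formula and the symmetry of $K$. For the other $x\in\mathcal U_k$, if $K\ge0$, the denominator is still at least $c$ because half of the kernel window lies in $\mathcal U_k$. The integral in the numerator is then $O(h)$. Thus
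$$|\widehat\mu_k(x)-\mu_k(x)|\le C\delta+Ch_\star I(x\notin\mathcal U_{k,h_\star}). \tag{A.4}$$
If $K$ takes negative values, (A.4) follows from the interior case, since $\mu_k$ is Lipschitz.

*Step 3: the weights.* The boundary strips have length $h_\star$, so (A.2) gives $\mathsf E(1+|Y|)J\le Ch_\star$. By (A.3) and (A.4),
$$\mathsf E_n\big[(1+|Y|)\|\widehat Z-Z\|\big]\le C\delta+Ch_\star(h_\star+\delta)\le C\delta.$$
Since $Z$ and $\widehat Z$ are bounded, this and (A.3) yield
$$\mathsf E_n\widehat Z\widehat Z^\intercal=\mathsf EZZ^\intercal+O(\delta),\qquad \mathsf E_n\widehat ZY=\mathsf EZY+O(\delta).$$
The entries on the right are bounded. The determinant of $\mathsf EZZ^\intercal$ equals that of the covariance matrix in Assumption 2(ii), so it is bounded away from zero. Cramer's rule and (A.4) now give
$$\|\theta\|\le C,\qquad \|\widehat\theta-\theta\|\le C\delta,\qquad \sup_{u\in\mathcal U_{h_\star}}|\widehat z(u)^\intercal\widehat\theta-z(u)^\intercal\theta|\le C\delta. \tag{A.5}$$
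Thus $\widehat m_i$ and $\widehat c_{ij}$ are within $C\delta$ of the bounded functions $m_i^\star$ and $c_{ij}^\star$ on $\mathcal U_{h_\star}$, and the proposition follows. □

**Proof of Theorem 1.** Take $\inf_uM_0(u)\ge2M_1$ and work on the event of Proposition 2. Fix $u\in\mathcal U_{h_\star}$ and omit it from the notation, so that $|\widehat\sigma_{ij}-\sigma_{ij}^\star|\le\rho/2$.

If $|\sigma_{ij}^\star|\le\rho/2$, then $\widetilde\sigma_{ij}=0$ by (2.3). Otherwise $|\widetilde\sigma_{ij}-\sigma_{ij}^\star|\le3\rho/2$. In both cases,
$$|\widetilde\sigma_{ij}-\sigma_{ij}^\star|\le3\min(|\sigma_{ij}^\star|,\rho)\le3|\sigma_{ij}^\star|^q\rho^{1-q}.$$
The operator norm of a symmetric matrix is at most its largest absolute row sum. Hence (3.3) gives $\|\widetilde\Sigma-\Sigma_A^\star\|_O\le3c_d\rho^{1-q}$, which proves (i).

Under the conditions of (ii), this bound is eventually below $c_\Sigma/2$ for every $u$, so $\lambda_{\min}(\widetilde\Sigma)\ge c_\Sigma/2$. Part (ii) follows from the identity
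$$\widetilde\Sigma^{-1}-(\Sigma_A^\star)^{-1}=\widetilde\Sigma^{-1}(\Sigma_A^\star-\widetilde\Sigma)(\Sigma_A^\star)^{-1}.\qquad\square$$

## Appendix B: Proofs of the technical results

**Proof of Lemma 1.** Let $Q_j=\mathsf E(e^{V_j}\mid V_1,\dots,V_{j-1})$. By successive conditioning, $\prod_j(e^{V_j}/Q_j)$ has mean one. Markov's inequality shows that, with probability at least $1-e^{-g}$,
$$\sum_jV_j\le g+\sum_j\log Q_j\le g+\sum_j(Q_j-1).$$
By (A.1),
$$\mathsf E|Q_j-\mathsf Ee^{V_j}|=\mathsf{Cov}\big(\operatorname{sign}(Q_j-\mathsf Ee^{V_j}),\,e^{V_j}\big)\le Ce^{-\beta g}.$$
So $\sum_j|Q_j-\mathsf Ee^{V_j}|\le1$ outside an event of probability at most $Cme^{-\beta g}$. Finally, we may enlarge $\gamma$ in Assumption 1(i) at the outset so that $\beta\le1$, and then $e^{-g}\le e^{-\beta g}$. □

**Proof of Lemma 2.** After centring $W_t$ and multiplying it by a small constant, we may assume by Jensen's inequality that $\mathsf EW_t=0$ and $\mathsf Ee^{4|W_t|}\le2$. Set
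$$g=\lceil3\beta^{-1}\log n\rceil,\qquad \ell=\lceil7\beta^{-1}L\rceil,\qquad \lambda=\epsilon\sqrt{L/(nv)}.$$
The hypotheses give $\lambda\le\epsilon(n^\iota L)^{-1/2}$ and $\ell+g(g+1)\le C(n^\iota L)^{1/2}$. We can therefore fix the constant $\epsilon>0$ so that
$$\lambda\,[\ell+g(g+1)]\le1. \tag{B.1}$$

*Within a block.* Let $B$ be a sum of $m\le\min(\ell,n)$ consecutive terms $W_t$. Split the times into residue classes modulo $g$, and apply Lemma 1 to the $W_t$ in each class. Since $\mathsf Ee^{W_t}-1\le1$, we get $B\le g(g+1)+m$ outside an event of probability at most $Cme^{-\beta g}$. By (B.1),
$$\mathsf P(\lambda B>1)\le Cn^{-2}.$$
Also $\lambda m\le1$, so convexity gives $\mathsf Ee^{4\lambda|B|}\le2$. For every real $y$ we have $e^y\le1+y+y^2+e^yI(y>1)$. The Cauchy–Schwarz inequality therefore yields
$$\mathsf Ee^{\lambda B}-1\le\lambda^2mv+C/n. \tag{B.2}$$

*Across blocks.* Cut $\{1,\dots,n-1\}$ into consecutive blocks of length $\ell$, the last possibly shorter, with sums $B_j$. Apply Lemma 1 with gap $\ell$ to the variables $\lambda B_j$, separately for odd and even $j$. By (B.2), outside an event of probability at most $Cne^{-\beta\ell}\le Ce^{-6L}$,
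$$\lambda\sum_{t=1}^{n-1}W_t\le2(\ell+1)+\lambda^2nv+C\le CL.$$
Divide by $\lambda(n-1)$, and repeat the argument for $-W$. □

**Proof of Proposition 1.** Let $W_t=K_{x,t}Y_t$ and $h=h_r$. By (A.1), the lags beyond $\beta^{-1}\log(1/h)$ contribute $O(h)$ to the sum of the absolute autocovariances. Hence
$$\frac1m\mathsf{Var}\Big(\sum_{t=1}^mW_t\Big)\le\mathsf EW_1^2+2\sum_{1\le t\le\beta^{-1}\log(1/h)}|\mathsf{Cov}(W_1,W_{1+t})|+Ch. \tag{B.3}$$

(i) Each covariance is at most $\mathsf EW_1^2$ in absolute value. If $Y=1$ or $Y$ has order $1$, then $\mathsf E(Y_t^2\mid U_{tk})\le C$, so $\mathsf EW_1^2\le Ch$. If $Y$ has order $2$, put $A=2s_0^{-1}\log(1/h)$. Then (A.2) gives
$$\mathsf EW_1^2\le A\,\mathsf EK_x^2|Y|+C\,\mathsf EY^2I(|Y|>A)\le CAh+Ce^{-s_0A/2}\le Ch\log(1/h).$$
In each case (B.3) is $O(h\log^r(1/h))$.

(ii) Now $\mathsf E(Y_t^2\mid U_{tk})\le C$ for all responses, so $\mathsf EW_1^2\le Ch$. The probability that both $U_{1k}$ and $U_{1+t,k}$ lie within $h$ of $x$ is $O(h^2)$. By Hölder's inequality and (A.2),
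$$|\mathsf{Cov}(W_1,W_{1+t})|\le C\|Y_1Y_{1+t}\|_4\,h^{3/2}+(\mathsf E|W_1|)^2\le Ch^{3/2}.$$
Thus (B.3) is $O(h)$. □

## Appendix C: Verification of the counterexample

**Proof of Theorem 2.** Consider the process (4.1), and write $h=n^{-1/5}$.

*Step 1: the assumptions.* Generate the variables of each run from an i.i.d. auxiliary sequence, using the term at the first time of the run. The process is then stationary.

If a head occurs at one of the times $1,\dots,j$, then $(\xi_t)_{t\le0}$ is determined by the coins and auxiliary terms up to time $j$. If a head occurs at one of the times $j+1,\dots,2j$, then $(\xi_t)_{t\ge2j}$ is determined by those after time $j$. Each condition fails with probability $2^{-j}$, so $\alpha_k=O(2^{-k/2})$.

Since $X_{t+1,i}^2\le2+2T$, Assumption 1(ii) holds with $s_0=1/4$. Since $\mathsf P(T=j)=\pi_j-\pi_{j+1}$, the variable $U_t$ is uniform on $[-1,1]$. Moreover,
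$$\mathsf E(X_{t+1,i}\mid U_t=u)=u,\qquad \mathsf E(X_{t+1,i}X_{t+1,j}\mid U_t=u)=u^2+I(i=j).$$
This gives Assumption 2. It also shows that $\theta=(0,1)^\intercal$ for every response, and that $\Sigma_A^\star=\Sigma_0=\mathbf I_d$. Assumption 3 holds with $\iota=1/4$.

*Step 2: reduction to the first stage.* Let $D_i=\widehat\mu_1(0)-\widehat\mu_1(2h)$ for the response $X_{t+1,i}^2$. By Proposition 1(i), the bounds (A.5) hold with $\delta=o(h)$ and with probability tending to one. In particular, $\widehat m_i(0)$ and $\widehat m_i(2h)$ are $O(h)$. The intercept cancels in $\widehat c_{ii}(0)-\widehat c_{ii}(2h)$, so uniformly in $i$,
$$\widehat\sigma_{ii}(0)-\widehat\sigma_{ii}(2h)=(1+o(1))D_i+O(h^2).$$
We have $h^2=n^{-2/5}$ and $\tau_{n,d}\asymp n^{-2/5}\sqrt{\log n}$. It therefore suffices to show that, with probability tending to one,
$$\max_{i\le n}|D_i|\ge c\,n^{-2/5}(\log n)^{3/2}. \tag{C.1}$$

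*Step 3: the lower bound.* The three sums
$$\sum_{t<n}K(U_t/h),\qquad \sum_{t<n}K(U_t/h-2),\qquad \sum_{t<n}I(|U_t|\le h/2)$$
have mean $(n-1)h/2$, and variance $O(n)$ by (A.1). By Chebyshev's inequality they all lie in $[nh/4,nh]$ with probability tending to one. By a union bound, with probability tending to one every run meeting $\{1,\dots,n-1\}$ has length at most $3\log n$. Condition on runs and values $U_R$ with these properties.

The $D_i$ are now independent and identically distributed, and
$$D_i=\sum_Rw_R(U_R+\varepsilon_{Ri})^2,\qquad |w_R|\le CT_R/(nh),$$
where the sum is over the runs meeting $\{1,\dots,n-1\}$ and the weights $w_R$ are fixed. The summands are independent and bounded by $b=C\log^2n/(nh)$.

Consider the runs contained in $\{1,\dots,n-1\}$ with $|U_R|\le h/2$. Their total length is at least $nh/4-6\log n$. Each has $w_R\ge cT_R/(nh)$, because the kernel centred at $2h$ vanishes on it. Each also has $T_R\ge c\log n$, because $|U_R|>\pi_{T_R+1}\ge2^{-T_R}$. The conditional variance of $(U_R+\varepsilon_{Ri})^2$ is $4U_R^2+T_R-1$. Summing over these runs, the conditional variance $\varsigma^2$ of $D_i$ satisfies
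$$\varsigma^2\ge\frac c{(nh)^2}\sum_RT_R^2(T_R-1)\ge\frac{c\log^2n}{nh}.$$

By the Berry–Esseen theorem, the distribution function of a standardised sum of independent terms, each bounded by $b$ and with total variance $\varsigma^2$, is uniformly within $Cb/\varsigma$ of the standard normal distribution function $\Phi$. Here $b/\varsigma\le Cn^{-2/5}\log n$. Taking the tail on the same side as the conditional mean of $D_i$, we obtain the conditional bound
$$\mathsf P\big(|D_i|\ge\tfrac12\varsigma\sqrt{\log n}\big)\ge1-\Phi\big(\tfrac12\sqrt{\log n}\big)-Cn^{-2/5}\log n\ge n^{-1/4}.$$
By independence, at least one of these $n$ events occurs with conditional probability at least $1-\exp(-n^{3/4})$. This proves (C.1). □

**Remark.** CLL write their mixing condition as $\alpha_k\sim c_\alpha\gamma^k$. The example can be made to satisfy this as an exact equivalence. Replace the noise in the first coordinate by an independent, stationary, symmetric Markov chain on $\{-1,1\}$ with lag-one correlation $0.9$. This chain has mixing coefficients $0.9^k/4$ and equals the sign of the first coordinate. Mixing coefficients of independent processes are subadditive (Bradley, 2007, Theorem 6.2), so $\alpha_k\sim0.9^k/4$. The regression functions are unchanged, and Step 3 applies to the coordinates $i\ge2$.
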